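# Tight Estimation Error Bounds for Multi-Class Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass learning from label proportions (MCLLP), where a learner receives $n$ bags of $K$ instances and sees only the multiset of labels in each bag. The estimation error bound of Kobayashi, Mukuta and Harada requires the true class posterior, sums a complexity over all classes, and counts each bag as one sample. For the classification error, we remove all three restrictions and determine the optimal rate for every hypothesis class. Up to logarithmic factors that depend on neither $K$ nor the number of classes, it is
$$\sqrt{\frac{d_A}{n}}+\sqrt{\frac{d_N}{nK}}+\frac{d_{DS}}{nK}.$$
Here $d_N$ and $d_{DS}$ are the Natarajan and DS dimensions, and $d_A\le d_N$ is an *anchored* dimension, in which all shattered points share one witness label. The lower bound assumes $d_A\ge2$. For Lipschitz surrogate losses, we give a posterior-free bound in which the sum over classes is evaluated at $nK/2$ samples.

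## 1. Introduction

Weakly supervised learning replaces exact labels by cheaper or less revealing information. A basic question in each such setting is how much data this replacement costs.

In learning from label proportions (LLP) (Quadrianto et al., 2009), instances arrive in bags, only the class counts of each bag are revealed, and the goal is to classify individual instances. We consider its multiclass version, MCLLP.

Kobayashi et al. (2022) brought empirical risk minimization (ERM) to MCLLP and proved an estimation error bound. Their estimator weights the possible labelings of a bag by the true posterior, which a learner does not have. Applebaum et al. (2025) later obtained posterior-free guarantees in which a bag is worth about one labeled example. For some problems this is optimal (Li et al., 2024; Busa-Fekete et al., 2025). With many classes, however, a histogram can carry much more information than one label, and these results do not say when that information can be used.

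We answer this question class by class. Our contributions are the following:

- We prove a posterior-free bound on the excess classification error for every learnable class and every bag size, with finitely or countably many labels.
- We prove a matching lower bound. The optimal rate is the supervised rate for all $nK$ instances plus a single term $\sqrt{d_A/n}$, which is the price of aggregation.
- We prove a bound of the same shape for ERM with Lipschitz surrogate losses.

## 2. Formulations and Related Studies

Throughout, $c$ denotes a positive absolute constant that may change between occurrences. We assume that the maps and suprema below are measurable, which is automatic for a countable instance space.

### 2.1. Ordinary Multiclass Classification

Let $\mathcal X$ be the instance space and let $\mathcal Y$ consist of $C$ labels, where $C$ may be countably infinite. Examples follow an unknown distribution $P$ with marginals $P_X$ and $P_Y$. Write $p_y=P_Y(y)$ and $Q=P_X\otimes P_Y$.

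We identify a classifier, possibly partial, with its graph in $\mathcal X\times\mathcal Y$. Its classification risk is then $R(h)=1-P(h)$. The learner competes with a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$, $|\mathcal H|\ge2$, and may output any classifier. No assumption is made on $P$.

The *Natarajan dimension* $d_N$ (Natarajan, 1989) is the largest $d$ for which there are points $x_1,\dots,x_d$ and labels $a_j\ne b_j$ with
$$\prod_{j=1}^d\{a_j,b_j\}\subseteq\{(h(x_1),\dots,h(x_d)):h\in\mathcal H\}.\tag{1}$$
The *DS dimension* $d_{DS}$ (Daniely & Shalev-Shwartz, 2014) is obtained by replacing the product in (1) by a pseudo-cube. This is a finite nonempty set in which every vector has, for every $j$, a neighbor differing from it in coordinate $j$ only.

Brukhim et al. (2022) showed that supervised learning is possible exactly when $d_{DS}<\infty$. By Cohen et al. (2025) and Pabbaraju (2026), excess risk $\epsilon$ takes $\tilde\Theta(d_N/\epsilon^2+d_{DS}/\epsilon)$ labeled examples. MCLLP needs a third parameter.

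**Definition 2.1.** The *anchored dimension* $d_A$ is the largest $d$ for which (1) holds with $a_1=\dots=a_d$.

Clearly $1\le d_A\le d_N\le d_{DS}$, and $d_N\le Cd_A$ by the pigeonhole principle. Also, $d_A$ is at most the *maximum* over $y$ of the VC dimension of $\{h^{-1}(y):h\in\mathcal H\}$.

### 2.2. Menus and Sample Compression

A *menu* of size $L$ is a set $\Lambda\subseteq\mathcal X\times\mathcal Y$ whose sections $\Lambda(x)$ have at most $L$ labels (Brukhim et al., 2022).

A *compression scheme* of size $k$ for a collection of samples is a map $\mathrm{Rec}$ from sequences of examples to classifiers with the following property. For every sample in the collection, some sequence of at most $k$ of its elements is mapped to a classifier that is correct on the whole sample. We use three known schemes for samples of at most $N$ examples.

- **(C1)** Samples contained in some $h\in\mathcal H$ admit size $c\,d_{DS}\log(2N)$ (Pabbaraju, 2026, Theorem 2).
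- **(C2)** For a fixed menu $\Lambda$ of size $L$, samples contained in $h\cap\Lambda$ for some $h\in\mathcal H$ admit size $c\,d_N\log(2L)\log(2N)$ (Brukhim et al., 2022).
- **(C3)** Samples realizable by a class of partial binary functions of VC dimension at most $v$, $v\ge1$, admit size $c\,v\log(2N)$ (Alon et al., 2021).

### 2.3. Label Proportions Learning

A bag consists of $K$ independent examples from $P$. The learner sees their instances $X$ and the multiset $S$ of their labels. The training set consists of $n$ independent bags.

Let $\mathcal F$ be a class of score functions $f:\mathcal X\to\mathbb R^C$, let $\mathcal H_y=\{f_y:f\in\mathcal F\}$, and let the loss $l$ be $\rho$-Lipschitz and bounded by $M$. Theorem 3.1 of Kobayashi et al. (2022), in the normalization of their revised version, states that with probability at least $1-\delta$,
$$R(\hat f_{rc})-\inf_{\mathcal F}R\le4\sqrt2\rho\sum_{y=1}^C\mathfrak R_n(\mathcal H_y)+2M\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{2}$$
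Here $R(f)=\mathbb E\,l(f(x),y)$, $\mathfrak R_n$ is the expected Rademacher complexity, and $\hat f_{rc}$ is computed using the true $P(y\mid x)$. The classification risk is the case of one-hot scores with $l(z,y)=1-z_y$.

For binary labels, Busa-Fekete et al. (2023) gave an unbiased posterior-free estimator. Li et al. (2024) and Busa-Fekete et al. (2025) obtained fast rates for the square loss, together with lower bounds.

For multiclass labels, Applebaum et al. (2025) treat general losses and finite classes, with a rate of order $\sqrt{\log|\mathcal H|/n}$ times a variance factor. Ma et al. (2026) allow more general bags and bound a bag-level moment-matching risk through $\sqrt K\sum_y\mathfrak R_n(\mathcal H_y)$. Chen et al. (2026) study hidden correspondences between instances and labels. They prove a uniform-convergence guarantee in terms of $d_N$, with a factor logarithmic in the number of labels. Section 4 shows that no function of $n$, $K$, $C$, $d_N$ and $d_{DS}$ alone can be tight for all classes.

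## 3. Learning from Label Proportions

We first give the risk estimator, then state the bounds, and finally describe the learner. Proofs are in the appendices.

### 3.1. Risk Estimation

For a function $U$ on $\mathcal X\times\mathcal Y$, put $U(X,S)=\sum_{x\in X}\sum_{y\in S}U(x,y)$, with multiplicities. Sets are identified with their indicators. Given $m$ pairs of bags $(X_i,S_i),(X_i',S_i')$, define
$$\hat P(U)=\frac1{2mK}\sum_{i=1}^m\Big[U(X_i,S_i)+U(X_i',S_i')-\Big(1-\frac1K\Big)\big(U(X_i,S_i')+U(X_i',S_i)\big)\Big].\tag{3}$$
We have $\mathbb E\,U(X_i,S_i)=KP(U)+K(K-1)Q(U)$ and $\mathbb E\,U(X_i,S_i')=K^2Q(U)$. Hence $\mathbb E\hat P(U)=P(U)$.

In particular, $\hat R(f)=\hat P\big(l(f(\cdot),\cdot)\big)$ is risk-consistent. It uses no posterior and takes $O(KC)$ loss evaluations per bag. It is a two-bag form of the centered estimator of Applebaum et al. (2025).

### 3.2. Risk Analysis

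**Theorem 3.1.** Let $d_{DS}<\infty$. For all $n,K\ge1$ there is a randomized learner that uses only the $n$ bags and, for every $P$, outputs $\hat h$ with
$$\mathbb E\Big(R(\hat h)-\inf_{\mathcal H}R\Big)_+\le c\log^4(2nd_N)\left(\sqrt{\frac{d_A}{n}}+\sqrt{\frac{d_N}{nK}}\right)+c\,\frac{d_{DS}\log^2(2nK)}{nK}.$$

**Theorem 3.2.** Let $d_A\ge2$. For all $n,K\ge1$ and every learner, there is a $P$ with
$$\mathbb ER(\hat h)-\inf_{\mathcal H}R\ge\frac1c\min\left\{1,\ \sqrt{\frac{d_A}{n}}+\sqrt{\frac{d_N}{nK}}+\frac{d_{DS}}{nK}\right\}.$$

The condition $d_A\ge2$ cannot be dropped. Constant classifiers have $d_A=1$, and for them the bags are as useful as $nK$ labeled examples.

**Corollary 3.3.** Let $d_A\ge2$, $d_{DS}<\infty$ and $\epsilon\le1/c$. The number of bags necessary and sufficient for expected excess risk $\epsilon$ is
$$\tilde\Theta\left(\frac{d_A}{\epsilon^2}+\frac1K\Big(\frac{d_N}{\epsilon^2}+\frac{d_{DS}}{\epsilon}\Big)\right),$$
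where $\tilde\Theta$ hides only powers of $\log(d_{DS}/\epsilon)$. A further factor $c\log(2/\delta)$ gives excess risk $\epsilon$ with probability at least $1-\delta$.

Thus, up to logarithms, aggregation costs no additional instances precisely when $K\lesssim(d_N+\epsilon d_{DS})/d_A$.

Next we return to the losses of (2), with $C<\infty$. Write
$$l(z,y)=\phi(z)+\psi_y(z).$$
One may always take $\phi=0$. For cross-entropy on logits one may take $\psi_y(z)=-z_y$, and for the square loss $\psi_y(z)=-2z_y$.

**Theorem 3.4.** Let $l$ be bounded and $\rho$-Lipschitz in the Euclidean norm on the range of $\mathcal F$. Suppose that $\sum_y\psi_y(f(x))^2\le B^2$ for all $f$ and $x$, and that each class $\{\psi_y\circ f:f\in\mathcal F\}$ has pseudo-dimension at most $v$, where $v\ge1$. For even $n$, a minimizer $\hat f$ of $\hat R$ over $\mathcal F$ satisfies
$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\le6\sqrt2\rho\sum_{y=1}^C\mathfrak R_{nK/2}(\mathcal H_y)+cB\log(2C)\log(2n)\sqrt{\frac vn+\frac{vC}{nK}}.$$

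When $\rho\asymp1$ and $\mathfrak R_N(\mathcal H_y)\asymp B\sqrt{v/N}$, this is smaller than (2) by a factor $\min\{\sqrt K,C\}$, up to logarithms. Unlike (2), it assumes a finite pseudo-dimension. We do not claim a matching lower bound for surrogate losses.

### 3.3. Learning Method

The learner of Theorem 3.1 builds a finite cover, then a menu, and then a classifier. This outline is that of Cohen et al. (2025) for labeled data. Their last two stages use the label of each instance, so we replace both.

**Algorithm 1.**

1. Build a finite cover by applying (C1) to all short sequences of observed instances paired with observed labels.
2. Convert the cover into a menu of size polynomial in $nK$ (Lemma A.4).
3. If $K$ is very large, shrink the menu to size polynomial in $nd_N$ (Lemma A.5).
4. Assemble candidate classifiers from one set per label, and return the one with the largest lower confidence bound on its accuracy (Lemma A.6).

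Step 2 reads the labels one at a time and rewards every hypothesis that explains the current label, at *any* instance, in a way that the current menu does not. Adding the test point to the pool of instances makes it exchangeable with the unknown owner of that label. This step ignores the bag structure, which is why $d_{DS}$ is divided by $nK$.

In Step 4, a good classifier can be ordered so that its $j$th label is both observed and predicted with probability at most $2/j$. Its first $2j$ decision regions take about $jd_A$ bits to describe, while the estimator (3) has variance about $1/(jn)$ on regions $j,\dots,2j$. The two factors of $j$ cancel and leave $\sqrt{d_A/n}$.

### 3.4. Method for Large Bags

Without Step 3, the leading term would contain powers of $\log K$. Step 3 shrinks the menu repeatedly, and the number of rounds grows with $K$, so it cannot spend a fresh bag on each round. However, it needs $P(U)$ only for sets with very small $Q(U)$, and one pair of bags estimates these very accurately. Randomized selection then makes the whole run nearly independent of that pair, so the pair can be reused.

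The selection rule is the exponential mechanism (McSherry & Talwar, 2007). Reusing data through stable selection is an idea from adaptive data analysis and replicable learning (Dwork et al., 2015; Impagliazzo et al., 2022).

## 4. Examples

**Ordinal classification.** Let $\mathcal H$ be the nondecreasing maps from $\mathbb N$ to $\{1,\dots,C\}$, with $C\ge3$. Decision regions are intervals, so $d_A\le2$, and the witnesses $\{2,1\},\{2,3\}$ give equality. The witnesses $\{j,j+1\}$ give $d_N\ge C-1$. In a pseudo-cube, a vector of minimal sum can be increased in each coordinate, so its entries are strictly increasing and less than $C$. Hence $d_N=d_{DS}=C-1$.

The optimal number of bags is therefore $\tilde\Theta((1+C/K)/\epsilon^2)$. Bound (2) asks for order $C^2/\epsilon^2$ bags, and a bound of the form $\sqrt{d_N/n}$ asks for order $C/\epsilon^2$.

**Unstructured classification.** The class of all maps from $C-1$ points to $C$ labels has the same $C$, $d_N$ and $d_{DS}$, but $d_A=C-1$. It needs $\tilde\Theta(C/\epsilon^2)$ bags for every $K$.

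**No uniform convergence.** For finite $E\subset\mathbb N$, let $h_E$ output the label $E$ on $E$ and a common label $*$ elsewhere (Daniely et al., 2015). The sets $h_E^{-1}(*)$ have infinite VC dimension, so (2) gives no distribution-free rate. Here $d_{DS}=1$, and Theorem 3.1 gives $\tilde O(n^{-1/2})$ uniformly in $K$.

## 5. Conclusion

The optimal excess classification risk in MCLLP is, up to logarithms, the supervised rate on all instances plus $\sqrt{d_A/n}$. Attaining it requires neither the posterior nor a finite label set. The learner of Theorem 3.1 is not computationally efficient, and the exact logarithmic factors remain open.

## A. Proof of Theorem 3.1

Fix $h^*\in\mathcal H$. The learner will not depend on this choice. We repeatedly use the fact that the labels of a bag, listed in uniformly random order, are i.i.d. from $P_Y$.

### A.1. An Observable Confidence Bound

For $U\subseteq\mathcal X\times\mathcal Y$, let $A_i(U)$ be the $2K\times2K$ matrix with entries $U(x,y)$, where $x$ runs over the instances and $y$ over the labels of the $i$th pair of bags. Its Frobenius and operator norms are observable.

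**Lemma A.1.** There is an absolute constant $c_0$ such that, for fixed $U$ and $t\ge1$, with probability at least $1-4e^{-t}$,
$$|\hat P(U)-P(U)|\le w(U,t):=c_0\left[\sqrt{\frac t{mK}}+\frac{\sqrt{t\sum_i\|A_i(U)\|_F^2}+t\max_i\|A_i(U)\|_{op}}{mK}\right].$$

*Proof.* Let $(x_{ij},y_{ij})$ and $(x'_{ij},y'_{ij})$, $j\le K$, be the hidden examples of pair $i$. Set
$$a_{ijk}=U(x_{ij},y_{ik})-U(x_{ij},y'_{ik})-U(x'_{ij},y_{ik})+U(x'_{ij},y'_{ik}).$$
Then $\hat P(U)=T_1+T_2$, where
$$T_1=\frac{\sum_{i,j}a_{ijj}}{2mK}+\frac{\sum_i\big(U(X_i,S_i')+U(X_i',S_i)\big)}{2mK^2},\qquad T_2=\frac{\sum_i\sum_{j\ne k}a_{ijk}}{2mK}.\tag{4}$$

Split the cross sums in $T_1$ according to $k-j$ modulo $K$. This writes $T_1$ as a linear combination of empirical means, each over $mK$ i.i.d. draws from $P$ or $Q$, with absolute coefficients summing to $3$. Its mean is $P(U)$. By Hoeffding's lemma and convexity, $T_1$ is sub-Gaussian with variance proxy $9/(4mK)$. This accounts for the first term of $w$, with failure probability $2e^{-t}$.

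For $T_2$, draw independent uniform signs $\sigma_{ij}$, and exchange the two examples with index $(i,j)$ when $\sigma_{ij}=-1$. This preserves the law of the data and the norms of $A_i$, and multiplies $a_{ijk}$ by $\sigma_{ij}\sigma_{ik}$.

The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that, for any fixed matrix $a$,
$$|\sigma^\top a\sigma-\operatorname{tr}a|\le c\big(\|a\|_F\sqrt t+\|a\|_{op}\,t\big)$$
with probability at least $1-2e^{-t}$. Apply it, given the data, to the block diagonal matrix with blocks $(a_{ijk})_{j,k}$. With the rows and columns of $A_i$ suitably ordered, block $i$ equals $(I,-I)A_i(I,-I)^\top$. Each of its norms is therefore at most twice that of $A_i$. ∎

### A.2. Finite Covers

For a menu $\Lambda$, a label $y$ and $h\in\mathcal H$, let $h^y$ be the partial function that equals $\mathbf 1\{h(x)=y\}$ where $h(x)\in\Lambda(x)$ and is undefined elsewhere.

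**Lemma A.2.** If $\Lambda$ has size $L$, then $\{h^y:h\in\mathcal H\}$ has VC dimension at most $c\,d_A\log^2(2Ld_A)$.

*Proof.* We adapt the pairing argument of Alon et al. (1997). Suppose $x_1,\dots,x_v$ are shattered. Then $\mathcal H$ realizes a set $F_0\subseteq\prod_j\Lambda(x_j)$ of $2^v$ vectors, no two of which equal $y$ on the same set of coordinates.

For nonempty $F\subseteq F_0$, let $\tau(F)$ count the pairs $(I,(b_j)_{j\in I})$, with $b_j\in\Lambda(x_j)\setminus\{y\}$, such that the restriction of $F$ to $I$ contains $\prod_{j\in I}\{y,b_j\}$. The empty $I$ is counted. Put $q=3vL$. We claim that $|F|\ge q^s$ implies $\tau(F)\ge2^s$ for every integer $s\ge0$.

The case $s=0$ is clear. For $s\ge1$, form at least $|F|/3$ disjoint pairs in $F$. Each pair has a coordinate $j$ where one member equals $y$ and the other equals some $b\ne y$. At least $q^{s-1}$ pairs share the same $(j,b)$. Hence the subsets $F'$ and $F''$ of $F$ with $j$th coordinate $y$ and $b$ both have size at least $q^{s-1}$.

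Every pair counted for $F'$ or $F''$ is counted for $F$ and has $j\notin I$. Every pair counted for both can also be extended by $(j,b)$. Thus $\tau(F)\ge\tau(F')+\tau(F'')\ge2^s$, proving the claim.

All counted pairs have $|I|\le d_A$, so $\tau(F_0)\le(vL+1)^{d_A}\le q^{d_A}$. Therefore $\lfloor v/\log_2q\rfloor\le d_A\log_2q$. This gives $v\le2d_A\log_2^2(3vL)$, which implies the lemma. ∎

**Lemma A.3.** Fix a menu $\Lambda$ of size $L$. Each of the following families can be constructed with cardinality at most $e^D$ and with the displayed expectation at most $D/N$.

(a) From the instances and labels of $N$ examples, without their pairing, a family $\mathcal G$ of classifiers:
$$\mathbb E\min_{g\in\mathcal G}P(h^*\setminus g),\qquad D=c\,d_{DS}\log^2(2N).$$

(b) From $N$ instances, a family $\mathcal G$ of classifiers:
$$\mathbb E\min_{g\in\mathcal G}P_X\big(h^*(x)\in\Lambda(x),\ g(x)\ne h^*(x)\big),\qquad D=c\,d_N\log^3(2NL).$$

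(c) From $N$ instances, for each label $y$, a family $\mathcal U_y$ of subsets of $\mathcal X$:
$$\mathbb E\min_{U\in\mathcal U_y}P_X\big(h^*(x)\in\Lambda(x),\ \mathbf 1_U(x)\ne\mathbf 1\{h^*(x)=y\}\big),\qquad D=c\,d_A\log^4(2NLd_A).$$

*Proof.* We use the compression argument of Littlestone & Warmuth (1986). Let $Z_1,\dots,Z_N$ be i.i.d. from a law $P'$. Let $E$ be a fixed set such that a scheme of size $k\ge1$ handles all samples of at most $N$ points of $E$. Then some sequence $Z_I$ of at most $k$ sample points in $E$ has the property that $E\setminus\mathrm{Rec}(Z_I)$ contains no sample point.

If $k\le N/2$, a union bound over index sequences shows that this set has $P'$-measure above $\epsilon$ with probability at most $(N+1)^ke^{-\epsilon N/2}$. Its expected measure is therefore at most $ck\log(2N)/N$. This last bound is trivial if $k>N/2$.

For (a), take $P'=P$, $E=h^*$ and (C1). Reconstruct from all sequences of at most $k$ pairs of an observed instance and an observed label. There are at most $(N^2+1)^k$ of them.

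For (b), take the law of $(x,h^*(x))$, $E=h^*\cap\Lambda$ and (C2). Label the observed instances from their menus in all ways, which gives at most $(NL+1)^k$ sequences.

For (c), take the law of $(x,\mathbf 1\{h^*(x)=y\})$, let $E$ be the graph of $(h^*)^y$, and use (C3) with Lemma A.2. There are at most $(2N+1)^k$ sequences with binary labels. ∎

### A.3. Learning a Menu

**Lemma A.4.** Let $N=mK$. From $2m$ bags one can construct a menu $\Lambda$ of size $(N+1)^3$ with
$$\mathbb EP(h^*\setminus\Lambda)\le c\,d_{DS}\log^2(2N)/N.$$

*Proof.* Use $m$ bags to construct $\mathcal G$ by Lemma A.3(a), and let $g^*\in\mathcal G$ minimize $P(h^*\setminus g)$. Condition on these bags.

List the labels of each remaining bag in random order, and concatenate the lists to obtain $y_1,\dots,y_N$. Let $x_t$ be the instance to which $y_t$ belongs. The pairs $(x_t,y_t)$ are i.i.d. from $P$. The learner knows the sequence $(y_t)$ and the unordered set $\{x_1,\dots,x_N\}$.

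For a query $x$, let $W=\{x,x_1,\dots,x_N\}$ and $\gamma=1/(N(N+1))$. Give every $g\in\mathcal G$ weight one. For $t=1,\dots,N$:

- Let $\pi_t$ be the normalized weights, and put $\Lambda_t^W(z)=\{y:\pi_t\{g:g(z)=y\}\ge\gamma\}$.
- Double the weight of every $g$ for which some $z\in W$ satisfies $g(z)=y_t\notin\Lambda_t^W(z)$.

Define $\Lambda(x)=\bigcup_t\Lambda_t^W(x)$. It has at most $N/\gamma\le(N+1)^3$ labels.

In each round, the doubled hypotheses have $\pi_t$-mass at most $|W|\gamma\le1/N$. The final total weight is thus at most $e|\mathcal G|$, and $g^*$ is doubled at most $\log_2(e|\mathcal G|)$ times.

Now let $(x_0,y_0)\sim P$ be independent, and run the procedure with query $x_0$. The weight of $g^*$ doubles on each event
$$E_t=\{g^*(x_t)=y_t\notin\Lambda_t^W(x_t)\}.$$
The menu $\Lambda_t^W$ depends only on $W$ and $y_1,\dots,y_{t-1}$. Neither changes when examples $0$ and $t$ are exchanged. Hence
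$$\Pr(E_t)=\Pr\big(g^*(x_0)=y_0\notin\Lambda_t^W(x_0)\big)\ge\mathbb EP(g^*\setminus\Lambda).$$
Summing over $t$ gives $\mathbb EP(g^*\setminus\Lambda)\le\log_2(e|\mathcal G|)/N$. Adding $P(h^*\setminus g^*)$ and removing the conditioning completes the proof. ∎

### A.4. Shrinking the Menu

Let $u_0$ be the least power of two that is at least $\max\{m,c_1d_N^2\}$, where $c_1\ge4$ is a sufficiently large absolute constant.

**Lemma A.5.** Let $\Lambda$ be a fixed menu of size $(mK+1)^3$. From four bags one can construct a menu $\Lambda'$ of size $u_0^{200}$ with
$$\mathbb EP(h^*\setminus\Lambda')\le P(h^*\setminus\Lambda)+c/u_0.$$

*Proof.* If $K<u_0^{40}$, take $\Lambda'=\Lambda$. Otherwise, let $u_1\ge u_0$ be the largest power of two with $u_1^{40}\le K$. The size of $\Lambda$ is at most $(u_1(2u_1)^{40})^3\le u_1^{200}$.

Match the instances of the first bag with the randomly ordered labels of the second. This supplies $K$ i.i.d. draws from $Q$. Let $\hat P$ be the estimator (3) on the single pair formed by the other two bags.

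*Construction.* Perform rounds $u=u_1,u_1/2,\dots,u_0$. Round $u$ receives a menu $\Lambda_u$ of size $u^{200}$, starting from $\Lambda_{u_1}=\Lambda$, and does the following.

1. Apply Lemma A.3(b) to $\Lambda_u$ and the instances of $u^2$ fresh draws. Since $cd_N\log^3u\le u$ by the choice of $c_1$, the resulting family satisfies
$$\log|\mathcal G|\le u,\qquad\mathbb E\min_{g\in\mathcal G}P\big((h^*\cap\Lambda_u)\setminus g\big)\le1/u.$$
2. Let $\hat Q$ be the empirical measure of $u^{32}$ fresh draws. Start from $\Gamma=\emptyset$. While some $g\in\mathcal G$ has $\hat Q(g\setminus\Gamma)>u^{-10}$, replace $\Gamma$ by $\Gamma\cup g$.
3. Repeat $u$ times: draw $g\in\mathcal G$ with probability proportional to $\exp(u^2\hat P(g\setminus\Gamma))$, and replace $\Gamma$ by $\Gamma\cup g$.

The round outputs $\Lambda_{u/2}=\Gamma$, and $\Lambda'$ is the last output. Step 2 adds fewer than $u^{10}$ classifiers, so the output has size at most $u^{10}+u\le(u/2)^{200}$. All rounds together use at most $4u_1^{32}\le K$ draws.

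*The ideal run.* First consider the procedure with $P$ in place of $\hat P$ in step 3. This run is independent of the last two bags.

A draw with probabilities proportional to $e^{\beta s(g)}$ has expected score at least $\max_g s(g)-\beta^{-1}\log|\mathcal G|$. So each draw in step 3 increases $P(\Gamma)$, in conditional expectation, by at least $\max_gP(g\setminus\Gamma)-1/u$. The total increase is at most one, and this maximum never increases. At the end of the round, therefore,
$$\mathbb E\max_gP(g\setminus\Gamma)\le2/u.$$
Together with step 1, this gives $\mathbb EP(h^*\setminus\Lambda_{u/2})\le\mathbb EP(h^*\setminus\Lambda_u)+3/u$. The ideal run loses at most $6/u_0$ over all rounds.

*Accuracy along the ideal run.* In step 2, at most $(|\mathcal G|+1)^{u^{10}}\le e^{2u^{11}}$ sets can arise as $g\setminus\Gamma$. By Hoeffding's inequality, each has $Q-\hat Q>u^{-10}$ with probability at most $e^{-2u^{12}}$. Thus, except with probability $e^{-u}$, we have throughout step 3
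$$Q(g\setminus\Gamma)\le2u^{-10}\quad\text{for all }g\in\mathcal G.\tag{5}$$

Fix an ideal history up to a draw in step 3, assume (5), and let $V=g\setminus\Gamma$. The variable $\|A_1(V)\|_F^2/(2K)^2$ has mean at most $Q(V)+1/(2K)$. It changes by at most $1/K$ when one of the $2K$ examples changes. By McDiarmid's inequality, it exceeds $4u^{-10}$ with probability at most $\exp(-Ku^{-20})\le e^{-u^{20}}$.

Apply Lemma A.1 with $t=2u$, use $\|\cdot\|_{op}\le\|\cdot\|_F$, and take a union bound over $\mathcal G$. Except with probability $5e^{-u}$,
$$\max_g|\hat P(g\setminus\Gamma)-P(g\setminus\Gamma)|\le cu^{-4}.$$
On this event, the real and ideal selection probabilities at this history have ratio within $e^{\pm2cu^{-2}}$. The expected total variation distance between the two selection distributions is thus at most $cu^{-2}$.

*Coupling.* Run both procedures on the same bags, coupling each selection maximally for as long as their histories agree. The first disagreement occurs at a given draw of round $u$ with probability at most $cu^{-2}$. Summing over the $u$ draws and over the rounds, the outputs differ with probability at most $c/u_0$. ∎

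### A.5. Learning a Classifier from a Menu

**Lemma A.6.** Let $\Lambda$ be a fixed menu of size $L$, and let $\lambda=\log(3mLd_N)$. From $4m$ bags one can construct $\hat h$ with
$$\mathbb E\big(P(h^*\cap\Lambda)-P(\hat h)\big)_+\le c\lambda^{7/2}\sqrt{\frac{d_A+d_N/K}{m}}.$$

*Proof.* Put
$$r=\min\{K,d_N\},\qquad N=mr,\qquad\xi=\lambda^5\,\frac{d_A+d_N/r}{m}.$$
Since $d_N/r\le1+d_N/K$, it suffices to prove the bound $c\lambda\sqrt\xi$. We may assume $\xi\le1$, which implies $m\ge\lambda$.

*Step 1: building blocks.* Use $N$ instances from the first $m$ bags to construct $\mathcal G$ by Lemma A.3(b). Use $N$ instances from the next $m$ bags to construct the families $\mathcal U_y$ by Lemma A.3(c). Let $g^*$ and $U_y^*$ attain the minima in that lemma. The last $2m$ bags are reserved for $\hat P$.

Let $\mathcal Y_0$ consist of $N$ i.i.d. labels from the second group of bags, together with the menus of its $N$ instances. At most $r(L+1)$ labels satisfy
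$$p_y\ge1/r\quad\text{or}\quad P_X(y\in\Lambda(x))\ge1/r.\tag{6}$$
Each is absent from $\mathcal Y_0$ with probability at most $e^{-m}$. So all of them lie in $\mathcal Y_0$, except with probability $r(L+1)e^{-\lambda}\le1/m$. Moreover,
$$D:=\log\Big(1+\sum_{y\in\mathcal Y_0}|\mathcal U_y|\Big)\le cd_A\lambda^4,\qquad\log|\mathcal G|\le cd_N\lambda^3.$$

*Step 2: the learner.* A *candidate* consists of $g\in\mathcal G$ and a list $(y_1,U_1),\dots,(y_s,U_s)$, where $0\le s\le2r$, the labels $y_j\in\mathcal Y_0$ are distinct, and $U_j\in\mathcal U_{y_j}$. It defines a partial classifier $f$:

- If $x$ lies in some $U_j$, then $f(x)=y_j$ for the first such $j$.
- Otherwise, $f(x)=g(x)$ if $g(x)\in\Lambda(x)\setminus\{y_1,\dots,y_s\}$.
- In the remaining case, $f(x)$ is undefined.

Partition the graph of $f$ into pieces. For $0\le b\le\lfloor\log_2(2r)\rfloor$, the piece $F_b$ has the labels $y_j$ with $2^b\le j<2^{b+1}$. The piece $F_\infty$ is the remainder. The number of pieces is at most $\min\{3r,c\lambda\}$.

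Over all candidates, $F_b$ takes at most $\exp(2^{b+1}D)$ values, since it is determined by the first $2^{b+1}$ entries of the list. Likewise $F_\infty$ takes at most $|\mathcal G|e^{2rD}$ values. Set
$$t_b=2^{b+1}D+\lambda,\qquad t_\infty=2rD+\log|\mathcal G|+\lambda.$$
The learner chooses a candidate maximizing $\sum_b[\hat P(F_b)-w(F_b,t_b)]$, where the sum includes $b=\infty$. It extends this candidate by a fixed default label to a total classifier $\hat h$.

By Lemma A.1, all the confidence bounds hold simultaneously, except with probability $12re^{-\lambda}\le4/m$. In that case every candidate $f$ satisfies
$$P(\hat h)\ge P(f)-2\sum_bw(F_b,t_b).\tag{7}$$

*Step 3: an accurate candidate.* Let
$$J=\big\{y:\ p_y\ge1/r\ \text{ or }\ P_X\big(g^*(x)=y\in\Lambda(x)\big)\ge1/r\big\}.$$
Then $|J|\le2r$, and every label of $J$ satisfies (6). Order $J$ greedily, choosing $y_j$ among the remaining labels to maximize
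$$p_y+P_X\Big(U_y^*\setminus\bigcup_{i<j}U_{y_i}^*\Big).\tag{8}$$
The successive maxima are nonincreasing and sum to at most $2$. Hence the $j$th is at most $2/j$.

Let $f^*$ be defined by $g^*$ and the list $(y_j,U_{y_j}^*)_j$. It is independent of the reserved bags, and it is a candidate whenever $J\subseteq\mathcal Y_0$.

Suppose that $h^*(x)\in\Lambda(x)$, that $g^*(x)=h^*(x)$, and that $\mathbf 1_{U_y^*}(x)=\mathbf 1\{h^*(x)=y\}$ for all $y\in J$. Then $f^*(x)=h^*(x)$. The set $J$ depends only on the first group of bags, so it is independent of the sets $U_y^*$. Lemma A.3 therefore gives
$$\mathbb EP\big((h^*\cap\Lambda)\setminus f^*\big)\le c\,\frac{d_N\lambda^3+rd_A\lambda^4}{mr}\le c\xi.\tag{9}$$

*Step 4: its confidence widths.* Put $\theta_b=2^{1-b}$ and $\theta_\infty=1/r$. All of these are at least $1/r\ge1/K$, and
$$t_b\theta_b\le4D+2\lambda+r^{-1}\log|\mathcal G|\le c\,m\xi/\lambda.\tag{10}$$
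Condition on the first $2m$ bags. Fix a piece $F_b$ of $f^*$ and write $q_y=P_X((x,y)\in F_b)$. Every label used by $F_b$ has $p_y,q_y\le\theta_b$. For finite $b$ this follows from (8), and for $b=\infty$ from the definition of $J$.

For such a label, let $\alpha_{iy}$ count the instances of pair $i$ that $F_b$ maps to $y$, and let $\beta_{iy}$ count the occurrences of $y$ in that pair. These counts are $\mathrm{Bin}(2K,q_y)$ and $\mathrm{Bin}(2K,p_y)$. Put $z_b=2e^2K\theta_b+2\lambda\le c\lambda K\theta_b$. For $p\le\theta_b$, the Chernoff bound gives
$$\Pr\big(\mathrm{Bin}(2K,p)\ge z_b\big)\le(2eKp/z_b)^{z_b}\le(p/\theta_b)\,e^{-2\lambda}.$$
We have $\sum_yp_y\le1$ and $\sum_yq_y\le1$. A union bound over labels, pairs and pieces shows that all counts are at most their $z_b$, except with probability $6mr^2e^{-2\lambda}\le1/m$.

Since $F_b$ is the graph of a partial function, the nonzero entries of $A_i(F_b)$ form all-one blocks of sizes $\alpha_{iy}\times\beta_{iy}$ on disjoint rows and columns. Thus $\|A_i\|_{op}\le z_b$ and $\|A_i\|_F^2\le2Kz_b$. By (10),
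$$w(F_b,t_b)\le c\left(\sqrt{\frac{\lambda t_b\theta_b}{m}}+\frac{\lambda t_b\theta_b}{m}\right)\le c\sqrt\xi.$$

Sum this over the at most $c\lambda$ pieces, and combine (7) with (9). The exceptional events contribute at most $6/m\le c\xi$ to the expectation. ∎

### A.6. Completion of the Proof

For $n<10$, Theorem 3.1 is trivial. Otherwise put $m=\lfloor n/10\rfloor$ and apply Lemmas A.4, A.5 and A.6 in turn, on disjoint sets of bags. This uses $6m+4\le n$ bags.

The menu passed to Lemma A.6 has size $u_0^{200}$, so $\lambda\le c\log(2nd_N)$. Adding the three errors gives
$$\mathbb E\big(P(h^*)-P(\hat h)\big)_+\le c\,\frac{d_{DS}\log^2(2mK)}{mK}+\frac cm+c\lambda^{7/2}\sqrt{\frac{d_A+d_N/K}{m}}.$$
Letting $R(h^*)$ decrease to $\inf_{\mathcal H}R$ proves Theorem 3.1. ∎

*Proof of Corollary 3.3.* If $K\le d_{DS}^2$, then $\log(2nK)\le2\log(2nd_{DS})$. Otherwise the last term in Theorem 3.1 is at most $c\log^2(2nK)/(n\sqrt K)\le c/\sqrt n$, and the first term absorbs it. All logarithms can thus be taken of $2nd_{DS}$. Solving Theorems 3.1 and 3.2 for $n$ gives the first assertion.

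For the second, make $s=\lceil\log_2(2/\delta)\rceil$ independent runs, each with expected positive excess risk at most $\epsilon/4$. By Markov's inequality, some run has excess risk at most $\epsilon/2$, except with probability $\delta/2$. Select the output maximizing $\hat P$ on $c\log(8s/\delta)/\epsilon^2$ fresh pairs. Both norms of $A_i$ are at most $2K$, so Lemma A.1 makes all $s$ estimates accurate to $\epsilon/4$, except with probability $\delta/2$. ∎

## B. Proof of Theorem 3.2

It suffices to prove the bound for each of the three terms separately.

### B.1. The Supervised Terms

These two bounds are known. We reveal all $N=nK$ labels to the learner.

On a set satisfying (1), support the label of $x_j$ on $\{a_j,b_j\}$. Other predictions never help, so the binary lower bound $c^{-1}\min\{1,\sqrt{d_N/N}\}$ applies (Devroye & Lugosi, 1995).

For the DS term we follow Daniely & Shalev-Shwartz (2014). Take a pseudo-cube on $d\ge2$ points, and label the points by a uniformly random member. Give each of $x_2,\dots,x_d$ mass $\alpha=\min\{1/d,1/(2N)\}$, and give the remaining mass to $x_1$. Each $x_j$ with $j\ge2$ is unseen with probability at least $1/2$. Given all other coordinates, its label is uniform on at least two values. The expected excess risk is therefore at least $(d-1)\alpha/4\ge\min\{1,d/N\}/16$.

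### B.2. The Anchored Term

Write $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$ for the squared Hellinger distance. Recall that $H$ is a metric that bounds total variation, and that $H^2$ is jointly convex and subadditive over products.

**Lemma B.1.** Let $0<\epsilon\le1/2$. Consider a sum of $k$ independent Bernoulli variables with parameters in $[1/4,3/4]$. Changing one parameter from $(1+\epsilon)/2$ to $(1-\epsilon)/2$ moves the law of the sum by at most $2\epsilon/\sqrt k$ in $H$.

*Proof.* Each of the other $k-1$ variables is an equal mixture of a fair bit and another Bernoulli variable. Condition on which of them are fair bits, say $s\sim\mathrm{Bin}(k-1,1/2)$ in number, and on the values of the rest.

Up to a common shift, the two laws are those of $\mathrm{Bin}(s,1/2)+\mathrm{Ber}((1\pm\epsilon)/2)$. Their densities with respect to $\mathrm{Bin}(s+1,1/2)$ are $1\pm\zeta(t)$, where $\zeta(t)=\epsilon(2t/(s+1)-1)$. Since $(\sqrt{1+\zeta}-\sqrt{1-\zeta})^2\le2\zeta^2$, their squared distance is at most $2\epsilon^2/(s+1)$. Conclude by convexity and $\mathbb E[1/(s+1)]\le2/k$. ∎

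Let $d$ be the largest even integer not exceeding $d_A$. Take $x_1,\dots,x_d$ satisfying (1) with common witness $a$ and other witnesses $b_j$. For $\omega\in\{\pm1\}^{d/2}$, put $\theta_{2i-1}=\omega_i$ and $\theta_{2i}=-\omega_i$. Let $\epsilon=\min\{1/2,\sqrt{d/(32n)}\}$.

Under $P_\omega$, the instance is uniform on these points. The label of $x_j$ is generated by first tossing a fair coin:

- On heads, the label is $a$ with probability $(1+\epsilon\theta_j)/2$, and $b_1$ otherwise.
- On tails, the label is $a$ with probability $\kappa_j$, and $b_j$ otherwise. Here $\kappa_j=1/2$ if $b_j=b_1$, and $\kappa_j=1/4$ if not.

If $b_j=b_1$, the labels $a,b_j$ have probabilities $1/2\pm\epsilon\theta_j/4$. Otherwise, the labels $a,b_j,b_1$ have probabilities
$$\frac38+\frac{\epsilon\theta_j}4,\qquad\frac38,\qquad\frac14-\frac{\epsilon\theta_j}4.$$
In both cases, $a$ is a Bayes prediction when $\theta_j=1$, and $b_j$ is one when $\theta_j=-1$. So $\mathcal H$ contains a Bayes classifier. Put $\hat\theta_j=1$ if $\hat h(x_j)=a$, and $\hat\theta_j=-1$ otherwise. Then
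$$R(\hat h)-\inf_{\mathcal H}R\ge\frac{\epsilon}{4d}\,\big|\{j:\hat\theta_j\ne\theta_j\}\big|.\tag{11}$$

In each bag, reveal the instances, the coins, and the labels generated on tails. Their joint law does not depend on $\omega$. The only further information in the bag is the number of labels $a$ among the $k$ examples with heads.

Let $k_1$ and $k_2$ count those examples at $x_{2i-1}$ and $x_{2i}$. Up to a permutation, flipping $\omega_i$ changes $|k_1-k_2|$ Bernoulli parameters. By Lemma B.1 and the triangle inequality, the conditional squared Hellinger distance is at most $4\epsilon^2(k_1-k_2)^2/k$, and it is zero if $k=0$.

Since $\mathbb E[(k_1-k_2)^2\mid k]=2k/d$, one bag contributes at most $8\epsilon^2/d$, whatever $K$ is. For $n$ bags we get $H^2\le1/4$, so the total variation distance is at most $1/2$.

Under a uniform $\omega$, each $\hat\theta_j$ is therefore wrong with probability at least $1/4$. By (11), some $P_\omega$ has expected excess risk at least $\epsilon/16\ge c^{-1}\min\{1,\sqrt{d_A/n}\}$. ∎

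## C. Proof of Theorem 3.4

Let $m=n/2$, and write $\hat R(f)=T_1(f)+T_2(f)$ as in (4). Since $\hat R$ is unbiased,
$$\mathbb ER(\hat f)-\inf_{\mathcal F}R\le\mathbb E\sup_f\big(\mathbb ET_1(f)-T_1(f)\big)+\mathbb E\sup_f|T_2(f)|.$$

Recall that $T_1$ combines empirical means over $mK$ i.i.d. draws from $P$ or $Q$, with total absolute weight $3$. Both laws have instance marginal $P_X$. Symmetrization and the vector contraction inequality (Maurer, 2016) bound the first term by $6\sqrt2\rho\sum_y\mathfrak R_{mK}(\mathcal H_y)$.

In $T_2$ the function $\phi$ cancels, and $a_{ijk}=\sum_y\Delta_{ijy}(f)\,e_{iky}$, where
$$\Delta_{ijy}(f)=\psi_y(f(x_{ij}))-\psi_y(f(x'_{ij})),\qquad e_{iky}=\mathbf 1\{y_{ik}=y\}-\mathbf 1\{y'_{ik}=y\}.$$
Introduce signs $\sigma$ as in Lemma A.1, and let $\sigma'$ be an independent copy. The decoupling inequality (Krahmer et al., 2014) states that, for any family of matrices $a$,
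$$\mathbb E\sup_a\Big|\sum_{j\ne k}a_{jk}\sigma_j\sigma_k\Big|\le4\,\mathbb E\sup_a\Big|\sum_{j,k}a_{jk}\sigma_j\sigma'_k\Big|.$$
With $W_{iy}=\sum_k\sigma'_{ik}e_{iky}$ and $G_y(f)=\sum_{i,j}\sigma_{ij}W_{iy}\Delta_{ijy}(f)$, it gives
$$\mathbb E\sup_f|T_2(f)|\le\frac2{mK}\,\mathbb E\sup_f\sum_y|G_y(f)|.\tag{12}$$

Condition on the data and on $\sigma'$. Let $\|\cdot\|$ be the empirical $L_2$ norm on all $2mK$ instances, and let $\bar W_y=\max_i|W_{iy}|$. The process $G_y$ is linear in $\psi_y\circ f$ and sub-Gaussian for the metric $2\bar W_y\sqrt{mK}\,\|\cdot\|$.

A class bounded by $B$ with pseudo-dimension at most $v$ has $L_2$ covering numbers at most $(cB/\tau)^{cv}$ at scales $\tau\le2B$ (Haussler, 1992). Dudley's bound, in its second-moment form, then gives, for $B/\sqrt C\le\tau\le2B$,
$$\mathbb E_\sigma\sup_{\|\psi_y\circ f\|\le\tau}G_y(f)^2\le c\,mK\bar W_y^2\tau^2v\log(2C).$$
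Define
$$Z_y=\sup_f\frac{|G_y(f)|}{\|\psi_y\circ f\|+B/\sqrt C}.$$
Summing over the dyadic values of $\tau$ yields $\mathbb E_\sigma Z_y^2\le c\,mK\bar W_y^2v\log^2(2C)$.

Each $W_{iy}$ is a sum of $K$ independent centered variables, each bounded by one and with variance at most $2p_y$. Bernstein's inequality and a union bound over $i$ give $\mathbb E\bar W_y^2\le c(Kp_y+1)\log^2(2n)$.

Finally, $\sum_y(\|\psi_y\circ f\|+B/\sqrt C)^2\le4B^2$ for every $f$. By the Cauchy–Schwarz inequality, the right side of (12) is at most
$$\frac{4B}{mK}\Big(\sum_y\mathbb EZ_y^2\Big)^{1/2}\le cB\log(2C)\log(2n)\sqrt{\frac{v(K+C)}{mK}},$$
which proves the theorem. ∎
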